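# THE COST OF SAMPLING A GAUSSIAN DISTRIBUTION WHILE SOLVING A LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient (CG) sampler of Parker and Fox reuses the matrix-vector products that solve $Ax=b$ to draw a low rank Gaussian sample. This paper determines how far that sharing can be improved by any randomized algorithm that accesses $A$ through products, in exact arithmetic and in the worst case over matrices with eigenvalues in a compact set $S\subset(0,\infty)$. At fixed accuracies and in sufficiently high dimension, a solution and a sample cost exactly the sum of their separate costs, or $|S|$ products if that is smaller. In this regime, a method with the cost and error guarantee of CG at condition number $\kappa$, and with realized covariance at most $A^{-1}$, cannot guarantee more than the fraction $9/\kappa$ of the trace of $A^{-1}$. When $S$ is an interval and the cost is subpolynomial in the dimension $n$, a sample accurate in total variation costs as much as dividing the solver tolerance by $n^{1/4+o(1)}$. On the other hand, CG started from a large random vector gives the solution and an arbitrarily accurate sample with $d+1$ products when $A$ has $d$ distinct eigenvalues. For $d\ge4$ fixed clusters, small tolerance $\epsilon$, and large $n$, the largest cluster width at which $d$ products suffice is of order $\epsilon/\sqrt n$.

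**Key words.** conjugate gradient, sampler, Gaussian, lower bound, matrix-vector complexity, Krylov

**AMS subject classifications.** 65F10, 65C10, 68Q17, 41A10

## 1. Introduction.

A calculation with a high dimensional Gaussian model often needs two vectors. One is the mean, which solves a symmetric positive definite system $Ax=b$. The other is a fluctuation $y\sim N(0,A^{-1})$. Ensemble Kalman filtering is an example [1]. When $A$ is too large to factor, the main expense is the number of times that it is applied to a vector.

Parker and Fox [16], building on work of Schneider and Willsky [17], showed that one CG run can supply both vectors. Their sample requires no products beyond those of the solver. After $k$ iterations its covariance has rank $k$, and they measure its quality by the fraction of $\operatorname{trace}(A^{-1})$ that it captures. This fraction can be small when CG stops, particularly if eigenvalues are repeated or clustered. Full rank samples are available from Lanczos approximations of the square root [7, 18] and from Chebyshev acceleration [13], but these methods run an iteration of their own. The Krylov covariance can also be completed by an isotropic term, estimated with further products [12]. It is natural to ask whether a better design could deliver the solution and a good sample for the price of the solve.

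Each task by itself is now well understood. Chewi et al. [6] proved sampling lower bounds by reducing adaptive algorithms to block Krylov methods, and Zhou and Suzuki [19] found the order of the cost over nearly all parameters. Dogariu [11] identified the sharp constant for the number of rounds of a parallel Gaussian sampler of bounded width. For randomized solvers, Dereziński, Epperly, and Meyer [9] showed that the CG bound has the right order, and Chen et al. [4] gave lower bounds for general spectral sets. Applied to the joint task, such results give only the larger of two separate bounds. They leave open that an accurate sample is free whenever the solve is the more expensive task. We know of no earlier bound that excludes this.

The analysis in this paper shows that the answer depends on the spectral set. For fixed accuracies and large $n$, the two costs add exactly, unless it is cheaper to use one product for each possible eigenvalue (Theorem 3.1). This gives the best trace ratio that can be guaranteed with any number of products beyond those of CG (Corollary 3.2). A quantitative bound (Theorem 3.3) gives the sharp price of a sample that is accurate in total variation when only the condition number is known, provided that the total cost is $n^{o(1)}$ (Corollary 3.4).

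Products can nevertheless be shared. If CG starts from a large random vector, then its Krylov space is essentially that of white noise, and yet its iterates still converge to $A^{-1}b$. This removes the assumption of distinct eigenvalues from the finite termination result of [16], at the price of one product, storage of the Lanczos basis, and an arbitrarily small bias (Theorem 3.5). For a known spectral set the same device works whenever the residual can be reduced by a further factor of order $\sqrt n$ (Theorem 3.6). For clustered spectra, no algorithm can improve this power of $n$ (Theorem 3.7).

The hidden eigenbasis used in our lower bounds comes from [6, 15, 19], and extremal weights are used to choose multiplicities in [4]. To these we add a classical fact from realization theory [14]: all minors of a polynomial transfer matrix with $k$ states have degree at most $k$. The main new step is to show that the requirement on the *distribution* of $y$ makes this matrix nearly triangular, and to determine when that forces the degrees to add.

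Section 2 defines the problem and reduces algorithms to polynomial matrices. Section 3 contains the main results, and section 4 evaluates them in two examples. The longer proofs are in the appendix.

## 2. Mathematical preliminaries.

### 2.1. Solving and sampling with matrix-vector products.

Let $S\subseteq[1,\kappa]$ be compact and nonempty, with cardinality $|S|\le\infty$. An *input* is a symmetric $n\times n$ matrix $A$ with eigenvalues in $S$, together with a vector $b\ne0$. The target covariance is $\Sigma=f(A)$, where $f(t)=1/t$ if $A$ is a precision matrix and $f(t)=t$ if it is a covariance matrix.

An algorithm knows $S$, $b$, and the required accuracy. On each run it requests at most $k$ products $Av$ and returns two vectors $x,y$. Its queries and outputs are arbitrary measurable functions of $b$, a random seed, and the earlier answers. All other computation is free and exact. We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^TAv$, and TV for total variation distance.

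For $0<\epsilon<1$ and $0<\tau\le1$, the algorithm is *$(\epsilon,\tau)$-accurate* if the following hold for every input.

1. With probability at least $3/4$, $\|x-A^{-1}b\|_A\le\epsilon\|A^{-1}b\|_A$.
2. The law of $y$ is within TV distance $1/4$ of some $N(0,\Gamma)$ with
$$0\preceq\Gamma\preceq\Sigma,\qquad \operatorname{trace}\Gamma\ge\tau\operatorname{trace}\Sigma .$$

Let $K_n(S,\epsilon,\tau)$ be the least $k$ for which such an algorithm exists. We do not require $x$ and $y$ to be independent.

The parameter $\tau$ is the trace ratio of [16, section 3.4]. Both CG samples in [16], started from zero, are centered Gaussians with $\Gamma\preceq\Sigma$. Taking $\tau=1$ forces $\Gamma=\Sigma$ and gives ordinary sampling in total variation. A Gaussian sample with $(1-\eta)\Sigma\preceq\Gamma\preceq(1+\eta)\Sigma$ satisfies condition 2 after rescaling, with $\tau=(1-\eta)/(1+\eta)$.

### 2.2. The two tasks separately.

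Define
$$E_j(S)=\min\Big\{\max_{t\in S}|\rho(t)| : \deg\rho\le j,\ \rho(0)=1\Big\},$$
$$\tau_j(S)=\max\{\tau : \tau f\le q\le f\text{ on }S\text{ for some }q\ge0\text{ on }\mathbb R\text{ with }\deg q\le2j\},$$
where $\rho$ and $q$ are real polynomials. Every such $q$ equals $a_1^2+a_2^2$ with $\deg a_i\le j$. Hence those $q$ that are at most $f$ at $j+1$ given points form a compact set. If $|S|\le j+1$, interpolation of $\sqrt f$ gives $\tau_j=1$. The maximum is therefore attained. For $\epsilon,\tau\in(0,1)$, put
$$k_{\rm solve}=\min\{j\ge0:E_{j+1}(S)\le\epsilon\},\qquad k_{\rm samp}=\min\{j\ge0:\tau_j(S)\ge\tau\}.$$
Both are finite by the Weierstrass theorem.

Writing $\rho=1-tp$, the vector $x=p(A)b$ satisfies condition 1 with $k_{\rm solve}$ products. For independent $z^1,z^2\sim N(0,I)$, the vector
$$y=a_1(A)z^1+a_2(A)z^2=\sum_{l=0}^jA^l(a_{1l}z^1+a_{2l}z^2)\tag{2.1}$$
has law $N(0,q(A))$. This use of two squares appears in [11]. Horner's rule evaluates (2.1) with $j$ products, so $K_n\le k_{\rm solve}+k_{\rm samp}$. The same rule evaluates the *sum* $x+y$ with only $\max\{k_{\rm solve},k_{\rm samp}\}$ products. Any additivity must thus come from returning the two vectors separately.

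We will use a dual description of $E_j$. If $|S|>j\ge1$, the alternation theorem [5, Chap. 3] gives $j+1$ points $\lambda_i\in S$ at which the minimizer alternates between $\pm E_j$. Their Lagrange polynomials $\ell_i$ have alternating signs at $0$, so the weights $w_i=E_j|\ell_i(0)|$ sum to one. Interpolation at $0$ gives
$$\sum_iw_i|D(\lambda_i)|\ge E_j(S)\qquad\text{whenever }\deg D\le j,\ D(0)=1.\tag{2.2}$$

For $S=[1,\kappa]$ with $\kappa>1$, the minimizer is a shifted Chebyshev polynomial, and
$$E_j=\frac1{\cosh(j\alpha)},\qquad \alpha=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{2.3}$$
In this case the numbers $\lambda_iw_i$ are proportional to $\frac12,1,\dots,1,\frac12$, the moduli of the barycentric weights [2].

For the interval and $f(t)=1/t$ we also have
$$\tau_j=\frac{1-E_{2j+1}}{1+E_{2j+1}}=\tanh^2\frac{(2j+1)\alpha}{2}.\tag{2.4}$$
Indeed, if $\tau\le tq\le1$ on $S$, then $1-2tq/(1+\tau)$ is bounded there by $(1-\tau)/(1+\tau)$, which proves the upper bound. Conversely, the Chebyshev minimizer $\rho$ of odd degree $2j+1$ exceeds one for $t<0$ and is less than one for $t>0$. Thus $(1-\rho)/t$ is nonnegative on $\mathbb R$, and dividing it by $1+E_{2j+1}$ attains the bound.

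### 2.3. What $k$ products can produce.

Fix a diagonal matrix $\Lambda$ with entries in $S$ and a vector $\beta\neq0$. Let $O$ be a Haar distributed orthogonal matrix, and give the algorithm the input
$$A=O\Lambda O^T,\qquad b=O\beta.\tag{2.5}$$

**LEMMA 2.1.** *For an algorithm using at most $k$ products, the probability space can be enlarged to carry independent vectors $g^1,\dots,g^{k+2}\sim N(0,I)$ such that*
$$O^Tx=p(\Lambda)\beta+\sum_lh_l(\Lambda)g^l,\qquad O^Ty=u(\Lambda)\beta+\sum_la_l(\Lambda)g^l .$$
*The polynomials are random and may depend on the $g^l$. Every entry and every $2\times2$ minor of*
$$H(t)=\begin{pmatrix}p&h_1&\cdots&h_{k+2}\\u&a_1&\cdots&a_{k+2}\end{pmatrix}\tag{2.6}$$
*has degree at most $k$.*

*Proof.* See Appendix A.1. □

We call a matrix (2.6) with this degree property *$k$-admissible*, and regard $h$ and $a$ as vector polynomials. For vectors $R,Y$, let $R\wedge Y$ denote the vector of their $2\times2$ minors, so that $\|R\wedge Y\|^2=\|R\|^2\|Y\|^2-(R\cdot Y)^2$.

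The next lemma removes the randomness.

**LEMMA 2.2.** *There is an absolute constant $c_0$ with the following property. Let $\lambda_1,\dots,\lambda_M\in S$ be distinct, let $\omega_i>0$, and let $N_i$ be positive integers with sum $n$. Suppose that*
$$\gamma:=c_0\sqrt{\frac{k+1+\log M}{\min_iN_i}}\le1 .$$
*If $K_n(S,\epsilon,\tau)\le k$, then there are a $k$-admissible matrix $H$ and numbers $s_i\in[0,1]$ such that, with $\rho=1-tp$,*
$$\sum_i\frac{N_i}{\lambda_i}\Big(\omega_i^2\rho(\lambda_i)^2+\lambda_i^2\|h(\lambda_i)\|^2\Big)\le(1+\gamma)\epsilon^2\sum_i\frac{N_i\omega_i^2}{\lambda_i},\tag{2.7}$$
$$\omega_i|u(\lambda_i)|\le\gamma\sqrt{f(\lambda_i)},\qquad\left|\frac{\|a(\lambda_i)\|^2}{f(\lambda_i)}-s_i\right|\le\gamma\quad\text{for all }i,\tag{2.8}$$
$$\sum_iN_if(\lambda_i)s_i\ge\tau\sum_iN_if(\lambda_i).\tag{2.9}$$
*In particular, every $s_i$ equals one if $\tau=1$.*

*Proof.* See Appendix A.2. □

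The bound on $u$ is the essential one. A centered Gaussian sample has only a small component along any fixed direction, so the contribution of $b$ to $y$ vanishes as the multiplicities grow. This is true however small $\tau$ is.

**REMARK 1.** *Repeated eigenvalues are only a convenience. If $S$ has no isolated points, the lower bounds below hold even for algorithms that are required to be accurate only when $A$ has $n$ distinct eigenvalues. See the end of Appendix A.2.*

## 3. The cost of a solution and a sample.

### 3.1. The costs add in high dimension.

The first theorem covers both precision and covariance matrices.

**THEOREM 3.1.** *Fix $S$, $f$, and $\epsilon,\tau\in(0,1)$. For all sufficiently large $n$,*
$$K_n(S,\epsilon,\tau)=\min\{k_{\rm solve}+k_{\rm samp},\ |S|\}.$$

*Proof.* The upper bound $k_{\rm solve}+k_{\rm samp}$ was given in section 2.2, and the upper bound $|S|$ is in Theorem 3.5. Suppose that some $k\ge0$ smaller than both suffices for infinitely many $n$.

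We first choose $M\ge k+1$ nodes $\lambda_i\in S$ and probability vectors $w,\pi$ with positive entries such that:

(a) If $p=0$ or $\deg p<k_{\rm solve}$, then $\sum_iw_i(1-\lambda_ip(\lambda_i))^2>\epsilon^2$.

(b) If $q\ge0$ on $\mathbb R$, $q\le f$ at the nodes, and either $q=0$ or $\deg q<2k_{\rm samp}$, then $\sum_i\pi_iq(\lambda_i)/f(\lambda_i)<\tau$.

Each condition is automatic when the corresponding cost is zero.

For (a), use the nodes and weights of (2.2) with $j=k_{\rm solve}$. By the Cauchy–Schwarz inequality, the sum is at least $E_j^2>\epsilon^2$. The inequality survives the addition of finitely many nodes with small positive weights.

For (b), put $j=k_{\rm samp}-1$. Since $\tau_j<\tau<1$, the set $S$ has more than $j+1$ points. Fix $j+1$ of them, and consider the compact set of nonnegative $q$ of degree at most $2j$ that are at most $f$ at those points. Its closed subsets $\{q:\tau f(t)\le q(t)\le f(t)\}$, indexed by $t\in S$, have empty intersection. Finitely many of them therefore have empty intersection.

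Include all the points mentioned so far among the nodes, and add more if necessary so that $M\ge k+1$. This is possible because $k<|S|$. The vectors $(q(\lambda_i)/f(\lambda_i))_i$ allowed in (b) form a compact convex set, and each has a coordinate smaller than $\tau$. The minimax theorem gives $\pi$, and a small perturbation makes its entries positive.

Now apply Lemma 2.2. Choose $N_i/n$ converging to proportions that are a common multiple of $\pi_i/f(\lambda_i)$, and take $\omega_i^2=n\lambda_iw_i/N_i$. Then $\gamma\to0$, the $\omega_i$ have positive limits, and (2.7) becomes
$$\sum_iw_i\rho(\lambda_i)^2+\sum_i\frac{N_i}n\lambda_i\|h(\lambda_i)\|^2\le(1+\gamma)\epsilon^2 .$$
Together with (2.8), this bounds every entry of $H$ at $M\ge k+1$ fixed points. The coefficients are thus bounded, and a subsequence converges to a $k$-admissible matrix.

In the limit $u$ vanishes at every node, so $u=0$. By (a), $p\ne0$ and $\deg p\ge k_{\rm solve}$. The polynomial $q=\|a\|^2$ is at most $f$ at the nodes, and it satisfies $\sum_i\pi_iq(\lambda_i)/f(\lambda_i)\ge\tau$ by (2.9). By (b), some nonzero $a_l$ has degree at least $k_{\rm samp}$. The minor
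$$pa_l-h_lu=pa_l$$
then has degree at least $k_{\rm solve}+k_{\rm samp}>k$, a contradiction. □

Using only one row of $H$, the same argument shows that $k_{\rm solve}$ and $k_{\rm samp}$ are the exact costs of the separate tasks for large $n$.

After $k$ products, CG started from zero guarantees the relative error $1/\cosh(k\alpha)$ on $[1,\kappa]$. We can now say what any algorithm with this guarantee can offer as a sample.

**COROLLARY 3.2.** *Let $S=[1,\kappa]$ with $\kappa>1$, and let $\Sigma=A^{-1}$. Fix $k\ge1$, $j\ge0$, $\tau\in(0,1)$, and $\epsilon=1/\cosh(k\alpha)$. For all sufficiently large $n$, an $(\epsilon,\tau)$-accurate algorithm with $k+j$ products exists if and only if*
$$\tau\le\tanh^2\frac{(2j+3)\alpha}2 .$$
*The right-hand side is at most $(2j+3)^2/\kappa$ and does not depend on $k$.*

*Proof.* By (2.3), $k_{\rm solve}=k-1$. The condition in Theorem 3.1 is therefore $k_{\rm samp}\le j+1$, and (2.4) applies. For the last assertion, use $\tanh(\alpha/2)=\kappa^{-1/2}$ and the subadditivity of $\tanh$ on $[0,\infty)$. □

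### 3.2. A bound in finite dimension.

For the rest of section 3 we take $\Sigma=A^{-1}$ and $\tau=1$, except where stated. The dimension required in Theorem 3.1 is not explicit. The next theorem replaces the limiting argument by a single polynomial that records both errors.

**THEOREM 3.3.** *Let $\theta=1$ if $S=[1,\kappa]$, and let $\theta=\kappa$ otherwise. There is an absolute constant $c_1$ such that, if $K_n(S,\epsilon,1)\le k$ and $c_1(k+1)\sqrt{\theta/n}\le1$, then*
$$E_{2k+3}(S)\le c_1\,\epsilon^2\,(k+1)\sqrt{\theta/n}.$$

*Proof.* We may assume that $E_{2k+3}(S)>0$. Take the $M=2k+4$ nodes and weights of (2.2). Put $\tilde w_i=w_i$ for the interval and $\tilde w_i=1/M$ otherwise. Let $\nu$ be the probability vector proportional to $\lambda_i(w_i+\tilde w_i)$. In both cases $\nu_i\ge1/(2\theta M)$.

If $c_1$ is large, then $n\nu_i\ge2$, and we can choose integers $N_i\in[n\nu_i/2,2n\nu_i]$ with sum $n$. Lemma 2.2 applies with $\omega_i=1$ and
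$$\gamma=O\big((k+1)\sqrt{\theta/n}\big),\qquad\gamma\le1 .$$
With $Q(t)=\rho^2+t^2\|h\|^2$, inequality (2.7) gives $\sum_iw_iQ(\lambda_i)\le16\epsilon^2$.

Rescale the off-diagonal blocks in opposite directions, by setting
$$R=(\rho,\ -\sqrt\gamma\,th),\qquad Y=(u/\sqrt\gamma,\ a).$$
The minors of these two rows are
$$\rho a_l+tuh_l=a_l-t(pa_l-h_lu)\qquad\text{and}\qquad-\sqrt\gamma\,t(h_la_{l'}-h_{l'}a_l),\tag{3.1}$$
all of degree at most $k+1$. Hence
$$D(t):=\|R\|^2-t\|R\wedge Y\|^2=\|R\|^2\big(1-t\|Y\|^2\big)+t(R\cdot Y)^2$$
has degree at most $2k+3$, and $D(0)=1$.

At each node, $\|R\|^2\le Q$, and (2.8) gives $|1-t\|Y\|^2|\le2\gamma$. It also gives
$$\sqrt t\,|R\cdot Y|\le\sqrt\gamma\,\big(|\rho|+\sqrt2\,t\|h\|\big)\le\sqrt{3\gamma Q}.$$
Thus $|D(\lambda_i)|\le5\gamma Q(\lambda_i)$, and (2.2) yields $E_{2k+3}(S)\le80\gamma\epsilon^2$. □

**COROLLARY 3.4.** *Let $\kappa\ge2$ and $\epsilon\in(0,1)$ depend arbitrarily on $n$, subject to*
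$$\alpha^{-1}\log(n^{1/4}/\epsilon)\le n^{\zeta+o(1)}$$
*for a fixed $\zeta\in[0,1/2)$. Then, as $n\to\infty$,*
$$\Big(\frac14-\frac\zeta2-o(1)\Big)\log n\ \le\ \alpha K_n([1,\kappa],\epsilon,1)-\log\frac1\epsilon\ \le\ \frac14\log n+4 .$$

*Proof.* Solving takes at most $\alpha^{-1}\log(2/\epsilon)$ products. To sample, use (2.1) with $q=(1-\rho)/t$, where $\rho$ is the Chebyshev minimizer of degree $2j+1$. For $\Gamma\succ0$, [10, Thm. 1.1] states that
$$\mathrm{TV}\big(N(0,\Gamma),N(0,A^{-1})\big)\le\tfrac32\|A^{1/2}\Gamma A^{1/2}-I\|_F.\tag{3.2}$$
The error is thus at most $3\sqrt n\,e^{-(2j+1)\alpha}$, and $j=\lceil\log(12\sqrt n)/(2\alpha)\rceil$ suffices. Since $\alpha<2$, the upper bound follows.

It also follows that $K_n+1\le n^{\zeta+o(1)}$, so Theorem 3.3 applies with $k=K_n$ for large $n$. Use $E_{2k+3}\ge e^{-(2k+3)\alpha}$ and take logarithms. □

When $\zeta=0$, the sample adds $(\frac14+o(1))\alpha^{-1}\log n$ products to the solve, which is about $\frac18\sqrt\kappa\log n$ for large $\kappa$. The error term does not multiply $\log(1/\epsilon)$. This price is therefore paid in full even when the solve is far longer than the sampling.

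### 3.3. CG from a random initial guess.

We now show how products can be shared. As in [16, Lemma 2.1], the Lanczos basis $V_k$ and the tridiagonal matrix $T_k=V_k^TAV_k$ are available from CG. The first column of $V_k$ is $r^0/\|r^0\|$, and $e^1$ denotes the first coordinate vector.

**ALGORITHM 1** (CG sampler with a random initial guess). *Given $b$ and $\sigma>0$:*

1. *Draw $z\sim N(0,I)$. Set $x^0=\sigma z$ and $r^0=b-Ax^0$.*
2. *Run CG from $x^0$ until $r^k=0$, keeping $V_k$ and $T_k$.*
3. *Return $x=x^k$ and*
$$y=-\frac{\|r^0\|}\sigma V_kT_k^{-3/2}e^1,\qquad c=-\frac{\|r^0\|}\sigma V_kT_k^{-1/2}e^1 .$$

**THEOREM 3.5.** *Let $A\succ0$ have $d$ distinct eigenvalues, with unknown values and multiplicities. For every $\sigma>0$, Algorithm 1 uses at most $d+1$ products and returns $x=A^{-1}b$. The vectors $y$ and $c$ are Gaussian with covariances exactly $A^{-1}$ and $A$. Each is within TV distance $\|A^{-1}b\|/(2\sigma)$ of the corresponding centered Gaussian.*

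*If the eigenvalues lie in a known finite set $S$, the same outputs can be computed with $|S|$ products. In particular, $K_n(S,\epsilon,\tau)\le|S|$ for either choice of $f$.*

*Proof.* CG terminates within $d$ iterations. The range of $V_k$ is then invariant, so $\|r^0\|V_k\varphi(T_k)e^1=\varphi(A)r^0$ for every function $\varphi$. Therefore
$$y=A^{-1/2}\big(z-\sigma^{-1}A^{-1}b\big),\qquad c=Ay,$$
and the TV bound follows from $\mathrm{TV}(N(v,I),N(0,I))\le\|v\|/2$.

If $S$ is known, compute $r^0,Ar^0,\dots,A^{|S|-1}r^0$. By interpolation on $S$, every $\varphi(A)r^0$ is a known combination of these vectors. This includes $A^{-1}r^0=x-x^0$. Taking $\sigma\ge2\|b\|$ makes the TV error at most $1/4$. □

Exact termination is not necessary. The next proof uses the standard Stieltjes representation of $t^{-1/2}$; compare the residual bound for Lanczos samplers in [18].

**THEOREM 3.6.** *For every compact $S\subseteq[1,\kappa]$ and every $k\ge1$,*
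$$E_k(S)\le\frac{\epsilon}{36\kappa\sqrt{kn}}\qquad\text{implies}\qquad K_n(S,\epsilon,1)\le k .$$

*Proof.* Write $E=E_k(S)$, and choose a minimizer $\rho=1-tp$ with all its zeros in $[1,\kappa]$. Alternation provides one if $|S|>k$; otherwise take $\prod_{\lambda\in S}(1-t/\lambda)$. Then $1\le\rho(-s)\le(1+s)^k$ for $s\ge0$. Define the scalar polynomial
$$a(t)=\frac1\pi\int_0^\infty\Big(1-\frac{\rho(t)}{\rho(-s)}\Big)\frac{ds}{\sqrt s\,(t+s)},$$
which has degree at most $k-1$. Without the factor in parentheses, the right-hand side equals $t^{-1/2}$. Hence $|\sqrt t\,a(t)-1|\le E$ on $S$. Moreover,
$$0\le a(0)\le\frac1\pi\int_0^\infty\min\{1,ks\}s^{-3/2}ds\le2\sqrt k .$$
Since $0\le a\le2$ on $S$, we have $|a(t)-a(0)|\le2\sqrt k$ there.

Put $\tilde a(t)=(a(t)-a(0))/t$ and $\sigma=8\sqrt k\|b\|$. With $x^0,r^0$ as in Algorithm 1, return
$$x=x^0+p(A)r^0,\qquad y=a(0)z-\sigma^{-1}\tilde a(A)r^0=a(A)z-\sigma^{-1}\tilde a(A)b .$$
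This takes $k$ products.

The mean of $y$ has $A$-norm at most $2\sqrt k\|b\|/\sigma=1/4$, and so contributes at most $1/8$ to the TV error. By (3.2), the covariance contributes at most $\frac92E\sqrt n\le1/8$.

Finally, $\|z\|_A\le2\sqrt{\kappa n}$ with probability at least $3/4$, and $\|b\|\le\sqrt\kappa\|A^{-1}b\|_A$. On this event,
$$\|x-A^{-1}b\|_A=\|\rho(A)(\sigma z-A^{-1}b)\|_A\le E\big(16\kappa\sqrt{kn}+1\big)\|A^{-1}b\|_A\le\epsilon\|A^{-1}b\|_A .\qquad\square$$

### 3.4. How narrow the clusters must be.

Theorem 3.6 pays for the sample with a factor $\sqrt n$ in the tolerance, whereas $n^{1/4}$ is enough on an interval. One might hope that $n^{1/4}$ is always enough. The following theorem shows that it is not.

**THEOREM 3.7.** *Fix $d\ge4$ and $1\le\mu_1<\dots<\mu_d$, and let $S_\delta=\bigcup_i[\mu_i,\mu_i+\delta]$ for $0\le\delta\le1$. There are positive constants $c,C,\epsilon_0,n_0$, depending only on the $\mu_i$, such that for $\epsilon\le\epsilon_0$ and $n\ge n_0$,*
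$$K_n(S_\delta,\epsilon,1)\le d\quad\text{if }\delta\le\frac{c\,\epsilon}{\sqrt n},\qquad\qquad K_n(S_\delta,\epsilon,1)\ge\frac{5d-3}4\quad\text{if }\delta\ge\frac{C\epsilon}{\sqrt n}.$$

*Proof.* The polynomial $\prod_i(1-t/\mu_i)$ shows that $E_d(S_\delta)=O(\delta)$, so the first assertion follows from Theorem 3.6. The second is proved in Appendix A.3. □

**REMARK 2.** *Neither task becomes hard by itself at this threshold. Interpolating $t^{-1}$ or $t^{-1/2}$ at the $\mu_i$ uses $d-1$ products and gives solver error $O(\delta)$ or TV error $O(\delta\sqrt n)$, respectively. At $\delta=C\epsilon/\sqrt n$, both are acceptable for small $\epsilon$ and large $n$.*

## 4. Examples.

The numbers in this section are evaluations of the formulas above.

### 4.1. A bound on the condition number.

The $100\times100$ precision matrix in [16, section 4.2] has condition number $1.16\times10^4$. The CG sampler captures about 99% of its variance, most of which lies in one eigenspace. Consider instead what can be guaranteed for all large matrices with this condition number.

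For $\epsilon=10^{-4}$, the CG bound requires 534 products and $k_{\rm solve}=533$. By Corollary 3.2, an algorithm with 534 products cannot guarantee a trace ratio above $9/\kappa\approx0.00078$. Table 4.1 gives the exact cost of larger ratios.

TABLE 4.1. *Products required for $S=[1,11600]$, $\Sigma=A^{-1}$, $\epsilon=10^{-4}$, and sufficiently large $n$.*

| $\tau$ | $k_{\rm samp}$ | $K_n$ |
|---|---|---|
| 0.50 | 47 | 580 |
| 0.80 | 78 | 611 |
| 0.99 | 161 | 694 |

### 4.2. Repeated eigenvalues.

Suppose that a precision matrix has $d\ge4$ distinct eigenvalues, each of multiplicity $N$. The Krylov space of $b$ contains at most one direction from each eigenspace, so the CG sampler has trace ratio at most $1/N$. Algorithm 1 has the full covariance after at most $d+1$ products.

This saves products over performing the tasks separately, even with the eigenvalues known. For small $\epsilon$, $k_{\rm solve}=d-1$. If $2j+1<d$, then $1-tq$ cannot vanish at all $d$ eigenvalues when $\deg q\le2j$, so $\tau_j<1$. Thus $k_{\rm samp}\ge(d-1)/2$ for $\tau$ close to one. The separate costs total at least $3(d-1)/2$, while Theorem 3.1 gives a joint cost of exactly $d$ for large $n$.

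## 5. Conclusions.

In the worst case over an infinite spectral set, at fixed accuracies and in high dimension, a solver and a sampler cannot save even one product by working together. The low trace ratios of the CG sampler on such classes therefore reflect a limit on every algorithm with the same cost and solver guarantee. For finite or very tightly clustered spectra, a random initial guess does much better. Up to a constant, it works for the widest clusters at which $d$ products can suffice.

All of these statements concern exact arithmetic. Algorithm 1 stores the Lanczos basis, and a large $\sigma$ causes cancellation in floating point, which we have not analyzed. Theorem 3.3 requires $k$ to be at most of order $\sqrt n$, whereas $n$ products determine $A$ and accomplish both tasks. How much can be shared between these two scales remains open.

## Appendix.

### A.1. Proof of Lemma 2.1.

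The first part is the deferred rotation argument of [15] and [19, Lemma 4.3]. Pad the algorithm with zero queries so that it makes exactly $k$, called $v^1,\dots,v^k$. Put $v^{k+1}=x$, $v^{k+2}=y$, and $\tilde v^l=O^Tv^l$.

We reveal the seed and $b$, and then reveal $O$ gradually. At each stage $O$ is known on a subspace $U$, initially $\operatorname{span}\{\beta\}$. Conditionally on everything revealed, $O$ is uniform among the orthogonal matrices with that restriction. By invariance of Haar measure, revealing the image of a known vector under $O$ or $O^T$ preserves this property, with $U$ enlarged accordingly.

At stage $l$ the vector $v^l$ is known. Let $v_\perp$ be its component orthogonal to $OU$, and draw an independent $z^l\sim N(0,I)$. If $v_\perp=0$, set $g^l=z^l$. Otherwise reveal $\xi=O^Tv_\perp/\|v_\perp\|$, which is conditionally uniform on the unit sphere of $U^\perp$, and set
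$$g^l=\Pi_Uz^l+\|\Pi_{U^\perp}z^l\|\,\xi ,$$
where $\Pi$ denotes orthogonal projection. In either case $g^l$ is $N(0,I)$ conditionally on the past, and $\tilde v^l\in U+\operatorname{span}\{g^l\}$. Add $\tilde v^l$ to $U$. If $l\le k$, also reveal the answer $Av^l=O\Lambda\tilde v^l$ and add $\Lambda\tilde v^l$ to $U$.

The $g^l$ are thus independent standard Gaussians. By induction, $\tilde v^l$ is a linear combination of $\beta,g^1,\dots,g^l$ and the vectors $\Lambda\tilde v^s$ with $s\le\min\{l-1,k\}$. Solving this recurrence gives the stated representation with
$$H(t)=F+tJ(I_k-tL)^{-1}B,$$
where $F,J,B,L$ do not depend on $t$ and $L$ is strictly lower triangular.

A square submatrix of $H$ has the same form, with submatrices $F',J',B'$. Since $\det(I_k-tL)=1$, the Schur complement formula gives
$$\det\big(F'+tJ'(I_k-tL)^{-1}B'\big)=\det\begin{pmatrix}I_k-tL&B'\\-tJ'&F'\end{pmatrix}.$$
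The variable $t$ occurs linearly and in only $k$ columns, so the degree is at most $k$. □

### A.2. Proof of Lemma 2.2.

In (2.5), let $\Lambda$ have eigenvalue $\lambda_i$ with multiplicity $N_i$. Let the $i$th block of $\beta$ be $\sqrt{N_i}\,\omega_i\hat\beta_i$, where $\hat\beta_i$ is a unit vector. Write
$$\eta=\gamma/c_0\le1/c_0,\qquad s=\sqrt{2\log(40M)},\qquad f_i=f(\lambda_i).$$
All constants implicit in $O(\eta)$ are absolute. We consider three events.

First, let $G_i$ be the $i$th block of $[g^1,\dots,g^{k+2}]$. Except with probability $2e^{-s^2/2}$, its singular values differ from $\sqrt{N_i}$ by at most $\sqrt{k+2}+s$ [8, Thm. II.13]. Except with probability $e^{-s^2/2}$, we have $\|G_i^T\hat\beta_i\|\le\sqrt{k+2}+s$. Hence, with probability at least $9/10$, the matrices $Z_i=[\hat\beta_i,\ G_i/\sqrt{N_i}]$ satisfy
$$\|Z_i^TZ_i-I\|=O(\eta)\quad\text{for all }i.\tag{A.1}$$

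Second, condition on $O$ and take $\Gamma$ as in condition 2. The $i$th block $\tilde y_i$ of a vector with law $N(0,O^T\Gamma O)$ has covariance $\Gamma_i\preceq f_iI$. The numbers $s_i=\operatorname{trace}\Gamma_i/(N_if_i)$ lie in $[0,1]$ and satisfy (2.9).

The norm $\|\tilde y_i\|$ is a $\sqrt{f_i}$-Lipschitz function of a standard Gaussian vector. Its variance is therefore at most $f_i$, and it deviates from its mean by more than $s\sqrt{f_i}$ with probability at most $2e^{-s^2/2}$ [3]. The same tail bound holds for $\hat\beta_i^T\tilde y_i$. With probability at least $9/10$, then,
$$\big|\|\tilde y_i\|-\sqrt{N_if_is_i}\big|\le(s+1)\sqrt{f_i},\qquad|\hat\beta_i^T\tilde y_i|\le s\sqrt{f_i}\quad\text{for all }i.\tag{A.2}$$
The vectors satisfying (A.2) for *some* $s_i\in[0,1]$ obeying (2.9) form a closed set that does not depend on $\Gamma$. The actual vector $O^Ty$ belongs to this set with probability at least $9/10-1/4$.

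Third, the solver succeeds with probability at least $3/4$.

The three failure probabilities total at most $7/10$. Fix an outcome in all three events, and take its matrix $H$ from Lemma 2.1. The $i$th blocks of $O^T(b-Ax)$ and $O^Ty$ are
$$\sqrt{N_i}\,Z_i\big(\omega_i\rho(\lambda_i),\,-\lambda_ih(\lambda_i)\big)^T\qquad\text{and}\qquad\sqrt{N_i}\,Z_iY_i,\quad Y_i=\big(\omega_iu(\lambda_i),\,a(\lambda_i)\big)^T .$$
Since $\|x-A^{-1}b\|_A=\|b-Ax\|_{A^{-1}}$, (A.1) gives (2.7) with $O(\eta)$ in place of $\gamma$.

The first bound in (A.2) gives $\|Y_i\|^2=f_i(s_i+O(\eta))$. The second says that the first entry of $Z_i^TZ_iY_i$ is $O(\eta\sqrt{f_i})$. By (A.1), the same is true of the first entry of $Y_i$. This proves (2.8) with $O(\eta)$ in place of $\gamma$. Taking $c_0$ sufficiently large completes the proof. □

To justify Remark 1, note that for infinite $S$ every application of the lemma can use $M\ge k+2$ nodes. On (A.1), the linear map that sends a polynomial row $(\varphi_0,\varphi_1,\dots)$ of degree at most $k+1$ to $\varphi_0(\Lambda)\beta+\sum_l\varphi_l(\Lambda)g^l$ is then bounded below. The bound depends only on $n$, $k$, $\Lambda$, and $\beta$.

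Replace $\Lambda$ by a nearby diagonal matrix $\Lambda'$ with distinct entries in $S$. This changes the map by $O(\|\Lambda'-\Lambda\|)$, uniformly on (A.1). The residual, the sample, and the norms used above therefore change by arbitrarily small relative amounts. For each fixed $n$, these changes can be absorbed in the terms $O(\eta)$.

### A.3. Proof of the lower bound in Theorem 3.7.

Let $k$ be the largest integer smaller than $(5d-3)/4$, and put $j=k+1-d$. Then $j\ge1$ and $4j\le d$.

Suppose that no constants $C,\epsilon_0,n_0$ have the asserted property. Then there is a sequence of parameters for which $k$ products suffice, with
$$\epsilon\to0,\qquad n\to\infty,\qquad\frac{\epsilon}{\delta\sqrt n}\to0 .$$
Shrinking $S_\delta$ only makes the problem easier, so we may also assume that $\delta\to0$. Implicit constants below depend only on the $\mu_i$.

Place $2k+2$ equally spaced nodes in each cluster, including its endpoints. Apply Lemma 2.2 with $\omega_i=1$ and multiplicities as equal as possible. Then $\gamma=O(n^{-1/2})$ and $\epsilon\gamma/\delta\to0$. At every node,
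$$\rho=O(\epsilon),\qquad h=O(\epsilon),\qquad u=O(\gamma),\qquad t\|a\|^2-1=O(\gamma).$$
By (3.1), the vector polynomial $m=\rho a+tuh$ has degree at most $k+1$.

If a polynomial of degree at most $2k+1$ is bounded by $B$ at the nodes of the $i$th cluster, interpolation shows that its derivative at $\mu_i$ is $O(B/\delta)$. Apply this to $tuh$ and to $t\|a\|^2-1$. At each $\mu_i$ we obtain
$$m'=\rho'a+\rho a'+o(1),\qquad a\cdot a'=O(1+\gamma/\delta).\tag{A.3}$$

Let $\hat m,\hat\rho,\hat a$ be the quotients of $m,\rho,a$ on division by $\chi(t)=\prod_i(t-\mu_i)$. The remainders interpolate at the $\mu_i$, so their coefficients are $O(\epsilon)$, $O(\epsilon)$, and $O(1)$, respectively. At each $\mu_i$, therefore,
$$m'=\chi'\hat m+O(\epsilon),\qquad\rho'=\chi'\hat\rho+O(\epsilon),\qquad a'=\chi'\hat a+O(1).$$
Put $\psi=\epsilon\hat a$. Substitution in (A.3) gives, at each $\mu_i$,
$$\hat m=\hat\rho\,a+(\rho/\epsilon)\,\psi+o(1),\qquad a\cdot\psi=o(1),\qquad\rho/\epsilon=O(1).\tag{A.4}$$
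Here $\hat m$ and $\hat\rho$ have degree at most $j$, and $\psi$ has degree at most $j-1$.

Write $\|\cdot\|_*$ for the Euclidean norm of the coefficients of a polynomial. Since $\rho(0)=1$, we have $\chi(0)\hat\rho(0)=1+O(\epsilon)$, so $\|\hat\rho\|_*$ is bounded away from zero. Pass to a subsequence along which
$$\hat\rho/\|\hat\rho\|_*\to P\ne0,\qquad a(\mu_i)\to a^i,\qquad\mu_i\|a^i\|^2=1 .$$
After passing to a further subsequence, one of two cases holds.

*Case 1: $\|\psi\|_*\to0$.* By (A.4), $\hat m/\|\hat\rho\|_*$ converges at $\mu_i$ to $P(\mu_i)a^i$. Its degree is at most $j<d$, so it converges to a vector polynomial $W$ of degree at most $j$, and
$$t\|W\|^2=P^2\quad\text{at }\mu_1,\dots,\mu_d .$$

*Case 2: $\|\psi\|_*$ is bounded away from zero, and $\psi/\|\psi\|_*\to\Psi\ne0$.* By (A.4), $a^i\cdot\Psi(\mu_i)=0$. Also, $(\hat m\wedge\psi)/(\|\hat\rho\|_*\|\psi\|_*)$ converges at $\mu_i$ to $P(\mu_i)\,a^i\wedge\Psi(\mu_i)$. Its degree is at most $2j-1<d$, so it converges to a vector polynomial $W$ of degree at most $2j-1$, and
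$$t\|W\|^2=P^2\|\Psi\|^2\quad\text{at }\mu_1,\dots,\mu_d .$$

In either case both sides have degree at most $4j-1<d$, so they are the same polynomial. But the right-hand side is nonzero and has even degree, while the left-hand side is zero or has odd degree. This contradiction proves the theorem. □
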